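# What Progression Pays: Non-Markovian Rewards without Reward-Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic \$FLTL of Thiébaux, Gretton, Slaney, Price and Kabanza specifies history-dependent rewards. Its progression algorithm pays a reward whenever withholding it would reduce the specification to false. The algorithm was analysed for *reward-normal* formulae, which cannot count, but it also runs without error on many other formulae. This paper determines what it pays on them. A single formula can pay a behaviour if and only if the behaviour is regular and every counter of its minimal machine shows in the payments. Three formulae, with weights 1, 1 and −1, can pay every regular behaviour, and two cannot. The three formulae are computable in polynomial time, with shared subformulae, from an automaton, a sequential circuit or a formula of past temporal logic. The original language and algorithm therefore have exactly the power of reward machines. The main tool is a positivity theorem: on the input-output sequences of a machine with no hidden counter, negation can be eliminated from first-order logic.

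# 1. Introduction

## 1.1 The Problem

In a decision process with non-Markovian rewards (NMRDP), an agent is paid according to its history. Thiébaux, Gretton, Slaney, Price, and Kabanza (2006) describe such payments in \$FLTL, a future temporal logic with a constant \$ that holds when a reward is paid. Their planner progresses each formula through the states it generates. It first tries to withhold the reward, and pays only if the formula would otherwise become false. If paying does not help either, it raises an exception.

Consider the formula

$$\Box(\$ \vee \bigcirc \$),$$

which says that no two consecutive steps go unpaid. At the first step progression can withhold the reward, so it does. At the second it must pay, and the formula returns to its original form. No exception is ever raised, and every second step is paid. Yet counting modulo two is the standard example of what linear temporal logic cannot do.

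There is no contradiction. The formula leaves a choice of payments, so it is not *reward-normal*, and Thiébaux et al. exclude such formulae by stipulation. Their algorithm nevertheless makes the choice in a definite way. We ask: **which reward functions does progression pay, if all we require is that it never raises an exception?**

## 1.2 Existing Approaches

Bacchus, Boutilier, and Grove (1996) specify rewards in past linear temporal logic (PLTL), which describes the star-free behaviours. Slaney (2005) studies the reward-normal formulae of \$FLTL and shows that they can be recognised effectively.

Later work obtains more expressive power by changing the formalism. Gretton (2014) finds both logics expressively weak and extends \$FLTL. Brafman, De Giacomo, and Patrizi (2017) adopt linear dynamic logic on finite traces (LDL$_f$), which describes all regular behaviours. They remark that it would be "rather surprising" if \$FLTL could capture these rewards. Reward machines (Toro Icarte, Klassen, Valenzano, & McIlraith, 2018) specify an automaton directly. We know of no study of what the unmodified algorithm pays on abnormal formulae.

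## 1.3 A New Characterisation

Our first result answers the question for one formula. A formula can use its own past payments as memory, so it can count as long as the count is visible in those payments. We show that this is the only restriction (Theorem 1). For example, one formula can pay for every second delivery. No single formula can pay nothing until the end of a shift and then reward an even number of deliveries.

The difficulty is that \$FLTL cannot say that a reward was *not* paid. We overcome it by showing that, on the sequences that actually arise, every first-order property has a definition without negation (Theorem 2).

## 1.4 A New Translation

Our second result concerns weighted sums of formulae. Payments made only to store information can be cancelled by another formula. We use this to pay any regular behaviour with three formulae (Theorem 3), and we show that three are necessary (Theorem 4).

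## 1.5 Organisation of the Paper

Section 2 recalls \$FLTL and the results we use. Section 3 treats single formulae and Section 4 treats reward functions. Section 5 discusses related work. Appendix A proves the positivity theorem, and Appendix B contains the remaining proofs.

# 2. Background

## 2.1 Behaviours, Ledgers, Machines

Let $\mathcal P$ be a finite set of propositions and $S \subseteq 2^{\mathcal P}$ a nonempty set of states. A *behaviour* is a set $B\subseteq S^+$ of histories, at the end of which a reward is paid.

Let $\Sigma=S\times\{0,1\}$. A *ledger* is a finite or infinite word over $\Sigma$, recording states and payments. It is a *$B$-ledger* if its bit is 1 at exactly those positions where the history so far belongs to $B$. We order letters by $(s,b)\le(s',b')$ iff $s=s'$ and $b\le b'$.

A *machine* has a set $Q$ of *modes*, an initial mode $q_0$, a transition function $\delta:Q\times S\to Q$ and a payment function $\lambda:Q\times S\to\{0,1\}$. We put $q\cdot(s,b)=\delta(q,s)$ if $b=\lambda(q,s)$, and leave it undefined otherwise. This extends to finite ledgers, and $u$ is *readable from* $q$ if $q\cdot u$ is defined. The machine computes $B$ if the ledgers readable from $q_0$ are the finite $B$-ledgers.

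The *minimal machine* of $B$ has as its modes the sets $\{x\in S^+\mid wx\in B\}$ for $w\in S^*$. It is finite iff $B$ is regular.

## 2.2 \$FLTL and Progression

Formulae are built from the literals $p$, $\neg p$, $\top$, $\bot$ and \$ with $\wedge$, $\vee$, $\bigcirc$ (next) and $\mathsf U$ (weak until). We write $\Box f$ for $f\,\mathsf U\,\bot$. Formulae are evaluated on infinite ledgers as usual, with \$ true where the bit is 1.

The progression $\mathrm{Prog}(b,s,f)$ replaces a literal by its truth value at $(s,b)$, commutes with $\wedge$ and $\vee$, and satisfies

$$\mathrm{Prog}(b,s,\bigcirc f)=f,$$

$$\mathrm{Prog}(b,s,f\,\mathsf U\,g)=\mathrm{Prog}(b,s,g)\vee\big(\mathrm{Prog}(b,s,f)\wedge f\,\mathsf U\,g\big).$$

The constants $\top$ and $\bot$ are simplified out of conjunctions and disjunctions. In state $s$, with current formula $f$, the algorithm chooses $b=1$ iff $\mathrm{Prog}(0,s,f)=\bot$. It continues with $\mathrm{Prog}(b,s,f)$, and raises an exception if this is $\bot$.

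We say that $f$ *survives* a finite ledger if progressing $f$ through its letters, with the bits as given, does not yield $\bot$. In particular, $f$ survives the empty ledger $\varepsilon$ unless it simplifies to $\bot$. Thiébaux et al. (2006) establish the following for all formulae, in their Property 1 and the proof of their Theorem 1.

**Fact 1** *An infinite ledger satisfies $f$ iff $f$ survives all its finite prefixes.*

They define $B_f$ as the intersection of all behaviours $B$ whose infinite ledgers all satisfy $f$. The formula is *reward-normal* if its models are exactly the ledgers that pay at least the histories in $B_f$. For such formulae, progression pays $B_f$ unless it raises an exception.

## 2.3 First-Order and Positive Logics

By LTL we mean linear temporal logic with unrestricted negation and strong until. The next fact is classical (see Diekert & Gastin, 2008).

**Fact 2** *Let $L$ be the set of infinite models, or the set of finite models, of an LTL formula. Then $L$ has finitely many residuals $u^{-1}L=\{z\mid uz\in L\}$. Moreover, for all large enough $j$ and all $u,v,z$, we have $uv^jz\in L$ iff $uv^{j+1}z\in L$.*

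Let $\Pi$ be a set of unary predicates, one for each state in $S$ and one for \$. We view a ledger as a word over $2^\Pi$: the letter $(s,b)$ satisfies the predicate $s$, and also \$ if $b=1$. A first-order sentence is *positive* if it is built from these predicates, $<$, $\le$, $\top$ and $\bot$ using only $\wedge,\vee,\exists,\forall$.

**Fact 3** (Kuperberg & Moreau, 2024, Theorem 20) *On finite words over $2^\Pi$, every positive sentence is equivalent to a negation-free temporal formula, built from $\Pi$, $\top$ and $\bot$ with $\wedge$, $\vee$, next, strong until and release.*

# 3. The Behaviour Paid by a Formula

**Definition 1** *A formula $f$ is* exception-free *if progression raises no exception on any state sequence. In that case $\mathrm{Paid}(f)$ is the set of histories at the end of which it pays. A behaviour is* payable *if it equals $\mathrm{Paid}(f)$ for some exception-free $f$.*

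Induction on the length of the history gives a criterion that we use in both of our constructions.

**Property 1** *The formula $f$ is exception-free and $\mathrm{Paid}(f)=B$ iff*

1. *$f$ survives every finite $B$-ledger, and*
2. *whenever $u(s,1)$ is a $B$-ledger, $f$ does not survive $u(s,0)$.*

## 3.1 Examples

The formula of Section 1.1 pays the histories of even length, although its $B_f$ is empty. Every second occurrence of $p$ is paid by

$$\Box\big(p\to(\$\vee\bigcirc(\neg p\;\mathsf U\;(p\wedge\$)))\big).$$

Thiébaux et al. illustrate the limits of PLTL with the histories of even length throughout which $p$ holds. These are paid by

$$\big(\$\vee\bigcirc(p\to\$)\big)\;\mathsf U\;\neg p.$$

No reward-normal formula pays any of these behaviours. For such a formula, a history is in $B_f$ iff $f$ fails on a ledger that extends the history and pays everywhere except at its end. Fact 2 then shows that $B_f$ cannot count.

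## 3.2 Semantics

Although $\mathrm{Paid}(f)$ is defined by running an algorithm, it depends only on the meaning of $f$.

**Definition 2** *A behaviour $B$ is the* lazy solution *of a formula $f$ if, along every infinite state sequence, the payments of $B$ form the lexicographically least bit sequence for which the resulting ledger satisfies $f$.*

This is a form of chronological minimisation (Shoham, 1988): an earlier saving is preferred to any number of later ones.

**Proposition 1** *If $f$ is exception-free, then $\mathrm{Paid}(f)$ is its lazy solution.*

**Proof:** The ledger produced by progression satisfies $f$, by Fact 1. A lexicographically smaller ledger first differs from it by withholding a reward that progression paid. The formula does not survive that prefix, so the smaller ledger is not a model. □

It follows that $\mathrm{Paid}(f)$ is inclusion-minimal among the behaviours satisfying $f$.

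## 3.3 Silent Counters

**Definition 3** *A* silent counter *of a machine consists of distinct modes $p_0,\dots,p_{k-1}$, with $k\ge2$, and a finite ledger $v$ such that $p_i\cdot v=p_{(i+1)\bmod k}$ for all $i$.*

Thus some state sequence moves the machine around a cycle and earns the same payments from every mode on it. Dropping the condition on payments gives the usual counters, whose absence characterises star-free languages (Schützenberger, 1965; McNaughton & Papert, 1971).

**Theorem 1** *For a behaviour $B$, the following are equivalent:*

1. *$B$ is payable.*
2. *$B$ is the lazy solution of an LTL formula over $\mathcal P$ and \$.*
3. *$B$ is regular and its minimal machine has no silent counter.*

**Proof:** See Appendix B. □

Condition 2 allows negated rewards and eventualities, two extensions that Thiébaux et al. propose as future work. Neither yields any new lazy solution.

## 3.4 Doing without Negation

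The hard implication is from 3 to 1. Without silent counters, the current mode is a first-order property of the ledger so far. We would like to write "pay whenever the mode and the state require it". But identifying the mode seems to require testing both for payments and for their absence.

One might instead describe the ledgers that are lexicographically at least the intended one. This property is first-order, and is preserved when payments are added. That is not enough, because monotone first-order properties of words need not have positive definitions. Indeed, whether a regular language has a positive definition is undecidable (Kuperberg, 2023).

What helps here is that a machine never has a choice of payment. We show that this suffices to eliminate negation altogether.

**Theorem 2** *Let a finite machine have no silent counter. For every first-order sentence there is a positive sentence that agrees with it on all ledgers readable from $q_0$.*

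**Proof:** See Appendix A. □

## 3.5 Discussion

Exchanging the payments 0 and 1 preserves the absence of silent counters. Hence payable behaviours are closed under complement, although \$ cannot be negated.

They are not closed under intersection. For distinct states $s$ and $t$, both $s^+t$ and the set of odd-length histories are payable. Their intersection $(ss)^+t$ has a silent counter. So the payable behaviours lie strictly between the star-free and the regular ones.

**Corollary 1** *Deciding whether the behaviour accepted by a given deterministic finite automaton is payable is PSPACE-complete.*

**Proof:** Deciding whether a minimal automaton is counter-free is PSPACE-complete (Cho & Huynh, 1991). Condition 3 is this test, applied to the minimal machine viewed as an automaton over $\Sigma$ with a rejecting sink. Conversely, let $L$ be regular and $t$ a new letter. The silent counters of the minimal machine of $Lt$ are exactly the counters of the minimal automaton of $L$. □

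# 4. Reward Functions

A *specification* is a finite collection of pairs $(f:r)$ with $r$ real. Its formulae are progressed separately. If they are all exception-free, it pays at each history $w$ the sum of the weights $r$ for which $w\in\mathrm{Paid}(f)$.

## 4.1 Three Formulae Suffice

A *sequential circuit* with $m\ge1$ latches is a machine with $Q=\{0,1\}^m$ whose functions $\delta$ and $\lambda$ are given by a Boolean circuit. Its size counts gates and inputs. Every regular behaviour is computed by such a circuit.

**Theorem 3** *Let $B$ be computed by a sequential circuit of size $\sigma$ with $m$ latches. There are exception-free formulae $f_1,f_2,f_3$ such that*

$$\{(f_1:1),\ (f_2:1),\ (f_3:-1)\}$$

*pays 1 on $B$ and 0 elsewhere. They have $O(m\sigma)$ distinct subformulae and, with these shared, can be computed in polynomial time.*

**Proof:** The construction is given in Section 4.2 and verified in Appendix B. □

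**Corollary 2** *Specifications of exception-free formulae pay exactly the reward functions that take finitely many values, each on a regular set of histories.*

**Proof:** Apply Theorem 3 to each nonzero value and scale the weights. The converse follows from Theorem 1. □

These are the reward functions on state histories that LDL$_f$ specifications and reward machines describe. Also, a PLTL formula of length $n$ has a sequential circuit of size $O(n)$, with a latch for each temporal subformula. It therefore translates into a specification with $O(n^2)$ distinct subformulae.

## 4.2 The Translation

Fix a state sequence, and let $\beta_t$ be the payment of $B$ at time $t\ge0$. We define a *control stream* $c_t$ that periodically records the latches. Put

$$C_1=\{0,1,3\},\qquad C_2=\{2,4,5\},\qquad C_3=\{0,\dots,5\}.$$

Formula $f_i$ is to pay

$$b^i_t=\begin{cases}c_t&\text{if } t\bmod 6\in C_i,\\ \beta_t&\text{otherwise.}\end{cases}$$

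Since $C_1$ and $C_2$ partition $C_3$, we have $b^1_t+b^2_t-b^3_t=\beta_t$.

Each formula sees only its own payments and has no clock. It must find the control bits among the bits $\beta_t$, which might imitate them. We have chosen the sets $C_i$ so that every residue modulo 6 is a difference of two elements of $C_i$. Hence

$$\text{for every } t \text{ there is } \rho\in C_i \text{ with } (t+\rho)\bmod 6\in C_i. \tag{1}$$

Divide time into *frames* of length $T=78(2m+1)$. For $0\le\rho\le5$, call offset $6j+\rho$ of a frame *cell $j$ of lane $\rho$*. Let $\mu_1,\dots,\mu_m$ be the latch values before the first state of the frame is read. The control stream is 1 throughout the frame, except in the following cells of each lane $\rho$:

$$0,\qquad \rho+1,\qquad 13(2l-\mu_l)\quad(1\le l\le m).$$

The first two zeros mark the start of the frame. We will see that the formula

$$\mathit{off}_i=\bigvee_{\rho\in C_i}\big(\bigcirc^{\rho}\$\vee\bigcirc^{7\rho+6}\$\big)$$

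is false on the stream $b^i$ exactly at the start of a frame.

The other zeros let us test both values of a latch without negation. Fix $\rho_i\in C_i$. At the start of a frame,

$$\mu_l=1\iff\bigcirc^{156l+\rho_i}\$,\qquad\quad \mu_l=0\iff\bigcirc^{156l-78+\rho_i}\$. \tag{2}$$

Suppose a frame starts at $t$, and let $0\le k<2T$. Then $b^i_{t+k}$ is a Boolean function of $\mu_1,\dots,\mu_m$ and the states at times $t,\dots,t+k$. Unroll the given circuit to compute the condition $b^i_{t+k}=0$, and push negations to the inputs. We turn this circuit into a formula $\mathit{zero}_{i,k}$ as follows:

- A literal about the state at time $t+j$ becomes $\bigcirc^jp$ or $\bigcirc^j\neg p$.
- If $k\ge T$, a literal about a latch is replaced using (2).
- If $k<T$, the latches are given their initial values. These formulae serve only for the first frame.

Finally, let

$$f_i=\bigwedge_{0\le k<T}\big(\bigcirc^k\$\vee \mathit{zero}_{i,k}\big)\ \wedge\ \Box\Big(\mathit{off}_i\vee\bigwedge_{T\le k<2T}\big(\bigcirc^k\$\vee\mathit{zero}_{i,k}\big)\Big).$$

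Each frame thus forces the payments of the next one. The formula cannot force the zeros, but progression supplies them, since it pays only when it must.

## 4.3 Two Formulae Do Not

**Theorem 4** *Let $s,t$ be distinct states, and let $R$ be 1 on $t^+\cup(ss)^+t\cup(tt)^+s$ and 0 elsewhere. Every specification of exception-free formulae that pays $R$ has at least three formulae and at least one negative weight.*

**Proof:** See Appendix B. □

# 5. Conclusion, Related, and Future Work

We have determined what \$FLTL progression pays when reward-normality is dropped. One formula pays exactly the regular behaviours without silent counters, and specifications pay exactly the finite-state reward functions. These results concern $\mathrm{Paid}(f)$. They leave unchanged what is known about $B_f$, the semantics on which Thiébaux et al. base their method.

Storing an automaton's run in one extra bit per step is an old idea. It appears in circuits with a single feedback loop (Friedman, 1966), in monadic logic with a single set quantifier (Thomas, 1982), and in the block codes of Crespi Reghizzi and San Pietro (2011). Section 4.2 adapts it to bits that are themselves payments, cannot be negated, and are private to each formula.

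Appendix A uses the positive Ehrenfeucht–Fraïssé game of Stolboushkin (1995). Kuperberg (2023) used this game to show that negation cannot always be eliminated from monotone properties of words. Theorem 2 identifies a setting where it can be eliminated from all first-order properties. In Appendix B, the device of padding with a letter that satisfies every predicate comes from the semantics of truncated paths (Eisner, Fisman, Havlicek, & Mårtensson, 2006).

Several questions remain. We give no useful bound on the size of the formula in Theorem 1. Theorem 3 has large constants, and we make no claim that the decision processes it generates are small. It would also be interesting to characterise what can be paid by two formulae, or with non-negative weights.

# Appendix A. Positive Definability on Ledgers

Fix a finite machine with no silent counter. Its determinism gives:

**(D)** If $a\le b$ are letters readable from the same mode, then $a=b$.

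## A.1 Standard Tools

Let $u\preceq_0v$ hold for all $u,v\in\Sigma^*$. Let $u\preceq_{n+1}v$ mean that every decomposition $u=u_1au_2$ can be matched by a decomposition $v=v_1bv_2$, and every such decomposition of $v$ by one of $u$, so that

$$u_1\preceq_nv_1,\qquad a\le b,\qquad u_2\preceq_nv_2.$$

Here $a$ and $b$ are letters. Define $\equiv_n$ in the same way with $a=b$. These are the positive and ordinary Ehrenfeucht–Fraïssé relations (see Kuperberg, 2023, Section 3.3). They have the following standard properties.

**(E1)** $\preceq_n$ is a preorder and contains $\equiv_n$, which is an equivalence of finite index. Both are compatible with concatenation and become finer as $n$ grows. For $n\ge1$ they relate $\varepsilon$ only to itself.

**(E2)** If $u_1u_2\preceq_{n+1}v$, then $v=v_1v_2$ with $u_1\preceq_nv_1$ and $u_2\preceq_nv_2$. The same holds for $\equiv$.

**(E3)** Each set $\{v\mid u\preceq_nv\}$ is defined by a positive sentence. Words related by $\equiv_n$ satisfy the same first-order sentences of quantifier rank at most $n$.

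Let $h(u)$ be the partial map $q\mapsto q\cdot u$, and let $M=h(\Sigma^*)$. Since there is no silent counter, the finite monoid $M$ is aperiodic. By the theorem of Schützenberger (1965) and McNaughton and Papert (1971), each set $h^{-1}(g)$ is first-order definable. Hence:

**(M1)** There is $n_0\ge1$ such that $u\equiv_{n_0}v$ implies $h(u)=h(v)$.

The *depth* of a nonempty word $u$ is the number of $g\in M$ with $h(u)\in MgM$. The empty word has depth 0. A factor (contiguous subword) of $u$ has depth at most that of $u$.

**(M2)** Let $u$ and $v$ have depth $d\ge1$. Suppose they have prefixes of depth $d$ with the same image under $h$, and suffixes of depth $d$ with the same image. Then $h(u)=h(v)$.

To see this, note that a word and a factor of equal depth have $\mathcal J$-equivalent images. In a finite monoid, these images are $\mathcal R$-equivalent if the factor is a prefix, and $\mathcal L$-equivalent if it is a suffix. Thus $h(u)$ and $h(v)$ are $\mathcal H$-equivalent, and the $\mathcal H$-classes of an aperiodic monoid are singletons (see Pin, 1986).

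## A.2 Rigidity

Call $(u,v)$ an *$n$-pair* if $u\preceq_nv$ and both words are readable from a common mode. Call $W\subseteq\Sigma^*$ *rigid* if:

- $W$ contains $\varepsilon$, is closed under factors, and is a union of $\equiv_l$-classes for some $l$; and
- for some $n$, every $n$-pair $(u,v)$ with $u,v\in W$ has $h(u)=h(v)$.

Write $\overline W=W\cup W\Sigma$, which is again closed under factors. Our aim is to show that $\Sigma^*$ is rigid.

**Lemma 1** *Let $W$ be rigid. For every $k$ there is $N$ such that every $N$-pair $(u,v)$ with $u\in\overline W$ satisfies $u\equiv_kv$.*

**Proof:** Take $l$ and $n$ from the definition. We prove three claims.

(i) *Every $(n+k)$-pair with $u,v\in W$ satisfies $u\equiv_kv$.* This is trivial for $k=0$. For $k+1$, decompose either word and match the decomposition in the other. This gives $u=u_1au_2$ and $v=v_1bv_2$ with $u_i\preceq_{n+k}v_i$ and $a\le b$. By rigidity $h(u_1)=h(v_1)$, so $a=b$ by (D). Hence $(u_1,v_1)$ and $(u_2,v_2)$ are both $(n+k)$-pairs, and the induction hypothesis applies to them.

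From now on we may assume $k\ge\max(l,n_0)$.

(ii) *Every $(n+k+1)$-pair with $u\in W$ has $v\in W$, and hence $u\equiv_kv$.* Otherwise $v$ has a prefix $v_1b\notin W$ with $v_1\in W$. Match it with a prefix $u_1a$ of $u$ such that $u_1\preceq_{n+k}v_1$ and $a\le b$. Claim (i) gives $u_1\equiv_kv_1$, so $a=b$ by (M1) and (D). Then $v_1b\equiv_ku_1a\in W$, a contradiction.

(iii) *Every $(n+k+2)$-pair with $u=u_1a$ and $u_1\in W$ satisfies $u\equiv_kv$.* Matching the last letter gives $v=v_1b$ with $u_1\preceq_{n+k+1}v_1$ and $a\le b$. Claim (ii) gives $u_1\equiv_kv_1$, and $a=b$ as before. □

**Lemma 2** *Let $V$ be closed under factors, and suppose every $n$-pair $(u,v)$ with $u\in V$ has $h(u)=h(v)$. Let $x\in V$ and $x\preceq_{n+1}y\preceq_{n+1}x'$. If $x$ and $x'$ are readable from a common mode $p$, then $h(x)=h(y)$.*

**Proof:** It suffices to show that $y$ is readable from $p$. Let $y_1c$ be a prefix of $y$, with $c$ a letter and $y_1$ readable from $p$. There are prefixes $x_1a$ of $x$ and $x_1'a'$ of $x'$ such that

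$$x_1\preceq_ny_1\preceq_nx_1',\qquad a\le c\le a'.$$

Both $(x_1,y_1)$ and $(x_1,x_1')$ are $n$-pairs, so $p\cdot x_1=p\cdot y_1=p\cdot x_1'$. By (D), $a=a'$. Hence $c=a$, and $y_1c$ is readable from $p$. Induction on the prefix completes the proof. □

**Lemma 3** *$\Sigma^*$ is rigid.*

**Proof:** We use two nested inductions. Let $D_d$ be the set of words of depth at most $d$. The set $D_0=\{\varepsilon\}$ is rigid, and $D_{|M|}=\Sigma^*$. Assume that $D_{d-1}$ is rigid. By Lemma 1 and (M1), there is $n\ge n_0$ such that

$$\text{every $n$-pair $(u,v)$ with } u\in\overline{D_{d-1}} \text{ has } h(u)=h(v). \tag{3}$$

Put $K=n+2$. Let $E(u)$ be the set of $\equiv_K$-classes of factors of $u$, and let

$$W_e=\{u\in D_d\mid |E(u)|\le e\}.$$

By (E2), $\equiv_{K+2}$-equivalent words have the same set $E$. So $W_e$ is a union of $\equiv_{K+2}$-classes, and it is closed under factors. We have $W_1=\{\varepsilon\}$, and $W_e=D_d$ for large $e$. It therefore suffices to show that $W_e$ is rigid when $W_{e-1}$ is.

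By Lemma 1, choose $N\ge K+2$ such that

$$\text{every $(N-2)$-pair $(u,v)$ with } u\in\overline{W_{e-1}} \text{ has } u\equiv_{K+2}v. \tag{4}$$

Let $(u,v)$ be an $N$-pair with $u,v\in W_e$. We must show $h(u)=h(v)$. By (4), we may assume $|E(u)|=e$. The plan is to find a factor of $u$ that forces the two runs into the same mode, late enough that the rest of $u$ lies in $W_{e-1}$.

*Step 1: the factors of $v$ occur early in $u$.* Write $u=u_1u_2$, where $u_1$ is the shortest prefix with $|E(u_1)|=e$. Then $u_1\in\overline{W_{e-1}}$. By (E2), $v=v_1v_2$ with $u_i\preceq_{N-1}v_i$. By (4), $u_1\equiv_{K+2}v_1$. Hence $h(u_1)=h(v_1)$, and since $|E(v)|\le e$,

$$E(v)=E(v_1)=E(u_1).$$

Now $(u_2,v_2)$ is an $(N-1)$-pair. If $u_2$ has depth less than $d$, then (3) finishes the proof. So assume that it has depth $d$.

Let $X$ be the set of suffixes of $u$ of depth $d$. Every factor of $v$ is $\equiv_K$-equivalent to a factor of $u_1$, and that factor extends to a suffix of $u$ containing $u_2$. Therefore

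$$\text{for every factor $y$ of $v$ there are $z\in\Sigma^*$ and $\hat x\in X$ with } yz\equiv_K\hat x. \tag{5}$$

*Step 2: choosing the factor.* For $x,x'\in X$, write $x\sqsubseteq x'$ if $xz\preceq_Kx'$ for some $z\in\Sigma^*$. By (E1), this is a preorder on the finite nonempty set $X$. Call $x$ maximal if $x\sqsubseteq x'$ always implies $x'\sqsubseteq x$, and let $x$ be the shortest maximal element.

Write $x=x_1x_2$, where $x_1$ is its shortest prefix of depth $d$. Thus $x_1\in\overline{D_{d-1}}$. Write $u=u_0x_1x_2$. Applying (E2) twice gives $v=v_0y_1y_2$ with

$$u_0x_1\preceq_{N-1}v_0y_1,\qquad x_1\preceq_{N-2}y_1,\qquad x_2\preceq_{N-1}y_2.$$

Apply (5) to $y=y_1y_2$. We obtain $xz\preceq_Kyz\equiv_K\hat x$, so $x\sqsubseteq\hat x$. By maximality, $\hat xz'\preceq_Kx$ for some $z'$. Hence

$$y_1y_2zz'\preceq_Kx.$$

By (E2), some prefix $x'$ of $x$ satisfies $x_1\preceq_{n+1}y_1\preceq_{n+1}x'$. Both $x_1$ and $x'$ are prefixes of $x$, so they are readable from a common mode. Lemma 2 and (3) give $h(x_1)=h(y_1)$.

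*Step 3: the runs agree after this factor.* Let $w$ be the shortest prefix of $u_0x_1$ of depth $d$, so that $w\in\overline{D_{d-1}}$. By (E2), $w\preceq_{N-2}w'$ for some prefix $w'$ of $v_0y_1$. By (3), $h(w)=h(w')$.

The words $w'$ and $y_1$ are nonempty by (E1), so they have depth $d$. The words $u_0x_1$ and $v_0y_1$ also have depth $d$, because $u,v\in D_d$. By (M2),

$$h(u_0x_1)=h(v_0y_1).$$

In particular, $(x_2,y_2)$ is an $(N-1)$-pair.

*Step 4: the remainder is simpler.* Suppose that $x_2$ has a factor $\equiv_K$-equivalent to $x$, and let $x^*$ be the suffix of $u$ starting at that factor. Then $x^*$ has depth $d$ by (M1), and $x\sqsubseteq x^*$. So $x^*$ is maximal and shorter than $x$, a contradiction.

Thus $E(x_2)$ omits the class of $x$, and $x_2\in W_{e-1}$. By (4), $h(x_2)=h(y_2)$. Together with Step 3, this gives $h(u)=h(v)$. □

## A.3 Proof of Theorem 2

Let $\psi$ have quantifier rank $k$. By Lemmas 3 and 1, there is $N$ such that the two words of every $N$-pair are $\equiv_k$-equivalent.

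Take the union of the sets $\{v\mid u\preceq_Nv\}$ over all $u$ that are readable from $q_0$ and satisfy $\psi$. By (E1) only finitely many distinct sets occur, so by (E3) the union is defined by a positive sentence $\theta$.

Let $v$ be readable from $q_0$. If $v$ satisfies $\psi$, it satisfies $\theta$ by reflexivity. If it satisfies $\theta$, then $(u,v)$ is an $N$-pair for some $u$ satisfying $\psi$. So $u\equiv_kv$, and $v$ satisfies $\psi$. □

# Appendix B. Proofs of Theorems

We first convert positive sentences into formulae on which progression detects a violation at once. Let $\star$ be the letter of $2^\Pi$ that satisfies every predicate.

**Lemma 4** *For every positive sentence $\psi$ there are a \$FLTL formula $f$ and $k\ge1$ such that, for all $z\in\Sigma^*$, $f$ survives $z$ iff $z\star^k$ satisfies $\psi$.*

**Proof:** Let $\varphi$ be the negation-free temporal formula given by Fact 3. By Fact 2, choose $k\ge1$ so that each subformula of $\varphi$ has the same truth value on all $\star^j$ with $j\ge k$.

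Call a subformula *dead* if it is false on $\star^k$. Negation-free formulae stay true when predicates are added to letters. So a dead subformula is false on every word of length at least $k$.

We define a translation $\theta^\circ$ of each subformula $\theta$. If $\theta$ is dead, then $\theta^\circ=\bot$. Otherwise:

- $\top$ and \$ are unchanged, and a predicate $s$ becomes the conjunction of literals describing the state $s$;
- the translation commutes with $\wedge$, $\vee$ and next;
- "$\theta_1$ until $\theta_2$" becomes the weak until $\theta_1^\circ\,\mathsf U\,\theta_2^\circ$;
- "$\theta_1$ releases $\theta_2$" becomes $\theta_2^\circ\,\mathsf U\,(\theta_1^\circ\wedge\theta_2^\circ)$.

We show that $\theta^\circ$ survives $z$ iff $z\star^k\models\theta$, by induction on $\theta$ and then on the length of $z$.

If $\theta$ is dead, both sides are false, so assume it is not. A conjunction survives iff both conjuncts do, and a disjunction survives iff one disjunct does. This settles the Boolean cases.

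For atoms and temporal operators, both sides are true when $z=\varepsilon$. When $z=az'$, an atom is decided by $a$ on both sides, and next passes to $z'$ on both sides. For until, the word $z\star^k$ has at least two letters. So both sides hold iff $\theta_2$ holds for $z$, or $\theta_1$ holds for $z$ and $\theta$ holds for $z'$. Release is handled in the same way, using the unfolding $(\theta_1\wedge\theta_2)\vee(\theta_2\wedge\bigcirc\theta)$.

Take $f=\varphi^\circ$. □

**Proof of Theorem 1.**

*1 implies 2.* This is Proposition 1.

*2 implies 3.* Let $L\subseteq\Sigma^\omega$ be the set of models of the formula, and let $u$ be a finite $B$-ledger. Along any infinite continuation of its states, the remaining payments of $B$ are the lexicographically least that give a member of $u^{-1}L$. Otherwise the whole payment sequence could be made smaller.

So $u^{-1}L$ determines the mode $q_0\cdot u$ of the minimal machine. By Fact 2, that machine is finite.

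Suppose it has a silent counter with ledger $v$, and let $u$ be a $B$-ledger leading to one of the counter's modes. For every $j$, the $B$-ledgers $uv^j$ and $uv^{j+1}$ lead to different modes. For large $j$ they have the same residual by Fact 2, a contradiction.

*3 implies 1.* For each mode $q$, the condition $q_0\cdot u=q$ is first-order definable, as noted before (M1). By Theorem 2, a positive sentence $\theta_q$ expresses it on $B$-ledgers. Let $\theta_q^{<x}$ be $\theta_q$ with its quantifiers restricted to positions before $x$. This is still positive, since the negation of $y<x$ is $x\le y$. Put

$$\psi=\forall x\,\Big(\$(x)\vee\bigvee_{(q,s):\,\lambda(q,s)=0}\big(\theta_q^{<x}\wedge s(x)\big)\Big).$$

Take $f$ and $k$ from Lemma 4. We check the conditions of Property 1.

Let $z$ be a finite $B$-ledger. In $z\star^k$, every paid position and every padding position satisfies the predicate \$. Every unpaid position satisfies the disjunct for its mode and state. So $z\star^k\models\psi$, and $f$ survives $z$.

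Now let $u(s,1)$ be a $B$-ledger, and let $x$ be the position following $u$ in $u(s,0)\star^k$. The predicate \$ fails at $x$, and the only state predicate that holds there is $s$. The formula $\theta_q^{<x}$ holds only for $q=q_0\cdot u$, and for this mode $\lambda(q,s)=1$. So $\psi$ fails, and $f$ does not survive $u(s,0)$. □

**Proof of Theorem 3.**

We first show that, for $0\le\rho\le5$,

$$c_t=c_{t+6(\rho+1)}=0\iff t\equiv\rho\pmod T. \tag{6}$$

Consider any lane $\rho'$, and number its cells consecutively across frames. A frame has $13(2m+1)$ cells per lane. So every zero of the lane lies at a multiple of 13, except for cell $\rho'+1$ of each frame. Two distinct zeros are therefore at least 7 cells apart, unless they are cells $0$ and $\rho'+1$ of one frame. Since $1\le\rho+1\le6$, this proves (6).

Let $B_i$ be the behaviour with payments $b^i$, and consider an infinite $B_i$-ledger. At the start of a frame, every position inspected by $\mathit{off}_i$ is a control zero, so $\mathit{off}_i$ is false.

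Conversely, suppose $\mathit{off}_i$ is false at time $t$, and choose $\rho$ by (1). The payments at $t+\rho$ and $t+\rho+6(\rho+1)$ are then control bits, and both are 0. By (6), $t+\rho\equiv\rho\pmod T$, so a frame starts at $t$.

By construction and (2), $\mathit{zero}_{i,k}$ holds at $t$ iff $b^i_{t+k}=0$ in each of two cases:

- $t=0$ and $0\le k<T$;
- a frame starts at $t$ and $T\le k<2T$.

Hence every infinite $B_i$-ledger satisfies $f_i$. By Fact 1, the first condition of Property 1 holds.

For the second condition, let $u(s,1)$ be a $B_i$-ledger. Write its last position as $t+k$, with $t$ and $k$ as in one of the two cases. Then $\mathit{zero}_{i,k}$ is false at $t$, and in the second case so is $\mathit{off}_i$.

These formulae are positive Boolean combinations of literals under next operators. They inspect states only up to time $t+k$, and payments only before that time. So progression from time $t$ through the rest of $u(s,0)$ reduces them to $\bot$. It does the same to the disjunct demanding payment at $t+k$. Thus a conjunct of the progressed formula becomes $\bot$, and $f_i$ does not survive $u(s,0)$.

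By Property 1, $f_i$ is exception-free and pays $B_i$. The total payment is $b^1_t+b^2_t-b^3_t=\beta_t$.

For the size bound, all the formulae $\mathit{zero}_{i,k}$ can share $O(T)$ copies of the given circuit. Each control bit is a constant, a latch value at a frame boundary, or the negation of one. Pushing negations to the inputs at most doubles the number of gates. The delayed literals contribute $O(T\sigma)$ subformulae, and the rest of $f_i$ contributes $O(T)$. Since $T=O(m)$, the total is $O(m\sigma)$, and the construction takes polynomial time. □

**Proof of Theorem 4.**

Suppose an exception-free formula makes the same payment on all histories $s^j$. On repeatedly reading $s$, the minimal machine of its paid behaviour enters a cycle with constant payment. By Theorem 1, that cycle has length one. So the formula treats $s^jt$ and $s^{j+1}t$ alike for all large $j$.

The function $R$ distinguishes these two histories for every $j\ge1$. Hence, in any specification paying $R$, some formula of nonzero weight varies its payment along $s,s^2,s^3,\dots$. By the same argument, some such formula varies its payment along $t,t^2,t^3,\dots$.

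We have $R(s^j)=0$ for all $j$. If no weight were negative, every formula of nonzero weight would have to withhold payment on every $s^j$, a contradiction.

Now suppose there are at most two formulae, with weights $r_1$ and $r_2$, possibly zero. The total is constantly 0 along the $s^j$ and constantly 1 along the $t^j$, while the pair of payment bits varies along each. So each of 0 and 1 occurs twice in the list

$$0,\quad r_1,\quad r_2,\quad r_1+r_2.$$

This forces $\{r_1,r_2\}=\{0,1\}$, and non-negative weights have just been excluded. □
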